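\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\W}{\mathbf W}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\DeclareMathOperator{\Est}{Est}
\DeclareMathOperator{\diag}{diag}

\title{Outperforming sampling on wide random MLPs\\by counting cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average behavior of a neural network is usually measured by running it on random inputs. Wu, Lecomte, Winer, Robinson, Hilton and Christiano proved that for a wide random MLP with polynomial activation functions, a deterministic calculation on the weights can reach the same accuracy at lower cost. We give a short proof of their theorem, using a different estimator. The expected output is a linear combination of sums indexed by graphs. A graph with few cycles can be evaluated quickly. A graph with many cycles can be replaced by graphs with fewer edges, with an error controlled by a single second-moment calculation. The only result we quote is Isserlis's formula for Gaussian moments. The argument also gives a better bound: at width $n$, mean squared error $O(\varepsilon^2)$ is attainable in time $O(n^{5/2}/\varepsilon)$.
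\end{abstract}

\section{Introduction}

Monte Carlo sampling estimates the mean of a function without looking inside it. The price of this generality is slow convergence: halving the error takes four times as many samples. When the function is a neural network whose weights are known, it is natural to ask whether those weights can be put to better use.

\citet{wu} showed that they can, for multilayer perceptrons (MLPs) of fixed depth and large width $n$ with Gaussian weights and polynomial activation functions. The task is to estimate the mean output of one given network over Gaussian inputs, and the squared error is then averaged over networks. Sampling reaches mean squared error $O(\varepsilon^2)$ in time $O(n^2/\varepsilon^2)$. Their main result is that a sample-free procedure matches this, and needs only time $O(n/\varepsilon^2)$ once $\varepsilon^2=O(n^{-2})$. Their procedure carries approximate cumulant tensors from each layer to the next, and their proof controls both the true cumulants and the accumulated errors at every layer.

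We give a much shorter proof of both bounds, in which no approximation is passed between layers. It rests on three facts about sums indexed by graphs, which we call \emph{diagrams}. Write $\beta$ for the number of independent cycles in a diagram.
\begin{enumerate}
\item The expected output is exactly a fixed linear combination of diagrams.
\item A diagram can be evaluated in time $O(n^{\lceil\beta/2\rceil+2})$.
\item Up to mean squared error $O(n^{-\beta})$, a diagram equals a combination of diagrams with fewer edges, with bounded coefficients.
\end{enumerate}
So every diagram is either cheap to evaluate or safe to simplify. Evaluating when $\beta\leq 2s$ and simplifying otherwise gives mean squared error $O(n^{-2s-1})$ in time $O(n^{s+2})$. This implies both bounds of Wu et al., as well as the runtime bound $O(n^{5/2}/\varepsilon)$.

The paper is organized into the following parts.
\begin{itemize}
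\item Section \ref{sec:problem} sets up the estimation problem.
\item Section \ref{sec:prelim} defines diagrams and states the three facts as lemmas.
\item Sections \ref{sec:methods} and \ref{sec:results} give the algorithm and its guarantees.
\item Sections \ref{sec:discussion} and \ref{sec:related} compare the two proofs and credit the sources of our ingredients.
\end{itemize}
All proofs appear in the technical supplement, Appendix \ref{sec:supp}.

\section{Problem statement}\label{sec:problem}

\subsection{MLP definition}

Throughout, an integer $L\geq 0$ and real polynomials $\phi_1,\dots,\phi_L$ are fixed, and $[n]=\{1,\dots,n\}$. A tuple $\bth=(\W^{(1)},\dots,\W^{(L+1)})$ of $n\times n$ matrices determines the MLP
\[
M_\bth(x)=\W^{(L+1)}\phi_L\bigl(\W^{(L)}\cdots\phi_1(\W^{(1)}x)\cdots\bigr),\qquad x\in\R^n,
\]
in which each $\phi_\ell$ acts on every coordinate separately.

\subsection{Estimation problem}

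The entries of $\bth$ are independent $\mathcal N(0,2/n)$ variables. A procedure is given $\bth$ and must estimate all $n$ coordinates of
\[
\mu(\bth):=\E_{X\sim\mathcal N(0,\mathbf I_n)}[M_\bth(X)].
\]
We say that an estimate $\hat\mu$ has \emph{mean squared error} at most $\delta$ if $\E_\bth[(\hat\mu(\bth)_i-\mu(\bth)_i)^2]\leq\delta$ for every $i\in[n]$. As in \citet{wu}, time is counted in arithmetic operations, matrices are multiplied by the schoolbook method, and constants may depend on $L$ and the $\phi_\ell$.

\section{Mathematical preliminaries}\label{sec:prelim}

\subsection{Wick products}

A \emph{pairing} of a finite set $E$ is a collection $\pi$ of disjoint two-element subsets of $E$. It may be empty, and it is \emph{perfect} if it covers $E$. Let $(g_e)_{e\in E}$ be jointly Gaussian with mean zero, with repetitions allowed. The formula of \citet{isserlis} states that
\begin{equation}\label{eq:isserlis}
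\E\Bigl[\prod_{e\in E}g_e\Bigr]=\sum_{\pi\text{ perfect}}\ \prod_{\{e,f\}\in\pi}\E[g_eg_f].
\end{equation}
The \emph{Wick product} of the $g_e$ is the following sum over all pairings:
\begin{equation}\label{eq:wick}
\wick{\prod_{e\in E}g_e}\;=\;\sum_{\pi}\ \prod_{\{e,f\}\in\pi}\bigl(-\E[g_eg_f]\bigr)\prod_{e\notin\bigcup\pi}g_e.
\end{equation}
For instance, $\wick{g^2}=g^2-\E[g^2]$. If the two families $(g_e)_{e\in E}$ and $(h_e)_{e\in E}$ are jointly Gaussian with mean zero, then
\begin{equation}\label{eq:cov}
\E\Bigl[\wick{\prod_e g_e}\ \ \wick{\prod_e h_e}\Bigr]=\sum_{\sigma}\prod_e\E[g_eh_{\sigma(e)}],
\end{equation}
where $\sigma$ runs over the permutations of $E$. This identity is classical \citep[Chapter 3]{janson}, and we include its short derivation from \eqref{eq:isserlis} in Appendix \ref{sec:lemmaproofs}.

\subsection{Diagrams}

\begin{definition}
A \emph{diagram} $D$ is a finite directed graph $(V,E)$, with loops and parallel edges allowed, together with a root $o\in V$ and a \emph{layer} $\ell(e)\in[L+1]$ for each edge $e$. We write $e^+$ and $e^-$ for the head and tail of $e$. Directions are ignored when speaking of components, trees and degrees.

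Let $m(D)$ be the number of edges, $v(D)$ the number of non-root vertices, and $c(D)$ the number of components not containing the root. The \emph{cycle rank} of $D$ is the number of edges outside a spanning forest,
\[
\beta(D):=m(D)-v(D)+c(D)\geq 0.
\]
A \emph{labeling} $j\colon V\to[n]$ assigns to each edge the weight $w_e(j):=\W^{(\ell(e))}_{j(e^+),\,j(e^-)}$. The \emph{value} of $D$ is the vector $Z(D)\in\R^n$ with entries
\begin{equation}\label{eq:value}
Z(D)_i:=n^{-c(D)}\sum_{j:\,j(o)=i}\ \prod_{e\in E}w_e(j).
\end{equation}
\end{definition}

Labelings need not be injective. The first two facts from the introduction hold for every choice of weights.

\begin{lemma}[Expansion]\label{lem:expand}
There are diagrams $D_1,\dots,D_T$ and real numbers $b_1,\dots,b_T$, depending only on $L$ and $\phi_1,\dots,\phi_L$, such that $\mu(\bth)=\sum_{t=1}^Tb_tZ(D_t)$ for all $n$ and $\bth$.
\end{lemma}

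\begin{lemma}[Evaluation]\label{lem:eval}
If $s\geq 0$ is an integer and $\beta(D)\leq 2s$, then the vector $Z(D)$ can be computed in time $O(n^{s+2})$, with a constant depending only on $D$.
\end{lemma}

\subsection{Approximate relations between diagrams}

Let $\mathcal P(D)$ be the set of pairings of $E$ in which paired edges have the same layer. For $\pi\in\mathcal P(D)$, form the diagram $D/\pi$ as follows: for each $\{e,f\}\in\pi$, merge $e^+$ with $f^+$, merge $e^-$ with $f^-$, and delete $e$ and $f$. Vertices that become isolated are kept, and the new root is the vertex containing $o$. Set
\[
a_\pi:=(-2/n)^{|\pi|}\,n^{c(D/\pi)-c(D)}\qquad\text{and}\qquad R(D):=\sum_{\pi\in\mathcal P(D)}a_\pi Z(D/\pi).
\]
The empty pairing contributes $Z(D)$ to $R(D)$, and every other term involves a diagram with fewer edges. The third fact says that $R(D)$ is small when $D$ has many cycles.

\begin{lemma}[Reduction]\label{lem:reduce}
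Let $D$ be a diagram with $m$ edges. Then $|a_\pi|\leq 2^{|\pi|}$ for every $\pi\in\mathcal P(D)$, and for every $i\in[n]$,
\[
\E_\bth\bigl[R(D)_i^2\bigr]\leq 2^m\,m!\;n^{-\beta(D)}.
\]
\end{lemma}

\section{Methods}\label{sec:methods}

\subsection{Diagram reduction algorithm}

Given an integer $s\geq 0$, we evaluate a diagram exactly if its cycle rank is at most $2s$. Otherwise we treat $R(D)$ as zero, solve for $Z(D)$, and recurse:
\begin{equation}\label{eq:alg}
\Est_s(D):=\begin{cases}
Z(D)&\text{if }\beta(D)\leq 2s,\\[4pt]
-\displaystyle\sum_{\pi\in\mathcal P(D),\ \pi\neq\emptyset}a_\pi\Est_s(D/\pi)&\text{if }\beta(D)\geq 2s+1.
\end{cases}
\end{equation}
An empty sum is zero, and the recursion terminates because each call removes edges. With $b_t$ and $D_t$ as in Lemma \ref{lem:expand}, our estimate of $\mu(\bth)$ is
\[
\G_s(\bth):=\sum_{t=1}^Tb_t\Est_s(D_t).
\]
For $n\geq 2$ and a tolerance $\varepsilon>0$, we define $\G(\bth,\varepsilon):=\G_s(\bth)$, where $s\geq 0$ is the least integer with $n^{-2s-1}\leq\varepsilon^2$. The procedure is deterministic and never runs the network on an input.

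\subsection{Example}

Take $L=1$ and $\phi_1(z)=z^2$. Then $\mu(\bth)_i=\sum_{p,q}\W^{(2)}_{ip}(\W^{(1)}_{pq})^2$ is the value of a diagram made of one single edge and one double edge, with cycle rank $1$. This value is typically of order $1$, so diagrams with cycles cannot simply be discarded. The only non-empty pairing removes the double edge and isolates a vertex, giving $a_\pi=-2$. Hence $\G_0(\bth)_i=2\sum_p\W^{(2)}_{ip}$, whose mean squared error is $16/n$.

\section{Theoretical results}\label{sec:results}

The algorithm satisfies the following guarantees.

\begin{theorem}\label{thm:tradeoff}
There is a constant $C$, depending only on $L$ and $\phi_1,\dots,\phi_L$, such that for all integers $n\geq 1$ and $s\geq 0$, the procedure $\G_s$ has mean squared error at most $Cn^{-2s-1}$ and takes time at most $Cn^{s+2}$.
\end{theorem}

\begin{theorem}\label{thm:main}
Let $\varepsilon=\varepsilon(n)$ be any function with values in $(0,1]$. As $n\to\infty$, the procedure $\G(\bth,\varepsilon)$ has mean squared error $O(\varepsilon^2)$, and its runtime is
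\begin{enumerate}
\item[(a)] $O(n^2/\varepsilon^2)$;
\item[(b)] $O(n/\varepsilon^2)$, provided that $\varepsilon^2=O(n^{-2})$;
\item[(c)] $O(n^{5/2}/\varepsilon)$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) give Theorems 5.1 and 5.2 of \citet{wu}, respectively, without their assumption that $\varepsilon$ is at least inverse polynomial in $n$. Part (c) improves on both when $\varepsilon=o(n^{-3/2})$. In terms of exponents, for integers $K\geq 3$, their factorized algorithm is proved to reach mean squared error $O(n^{-K})$ in time $O(n^K)$. Theorem \ref{thm:tradeoff} gives $O(n^{-(2K-3)})$ in the same time.

We prove both theorems in Appendix \ref{sec:analysis}. Appendix \ref{sec:nongaussian}, which is not needed for them, extends the argument to non-Gaussian weights and inputs.

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the original proof}

The shortest earlier proof of part (a) that we know of is the analysis of the ``polynomial algorithm'' in \citet{wu}. It uses a summation formula for cumulants, the harmonic decomposition of symmetric tensors, bounds on all moments of contractions of the true cumulants, and a Cauchy--Schwarz inequality for tensor diagrams. These feed into an induction on error tensors over the layers, with extra cases depending on parity. Their proof of part (b) also uses power cumulants, a truncated Hermite expansion and a factorized form of the largest cumulant tensor.

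None of these is needed here. Our errors enter linearly through \eqref{eq:alg} and never pass through an activation function, so second moments suffice. One algorithm also gives both parts, since the factor of $n$ saved in (b) comes from the choice of summation order in Lemma \ref{lem:eval}.

We have reproved their theorem, but we have not analyzed their algorithm, which remains the practical one. Cumulant propagation can be run with non-polynomial activation functions, and its cost is at most quadratic in $L$. Our procedure is defined only for polynomials, and its constant $C$ grows very quickly with the depth and the degrees.

\subsection{Open problems}

The runtime exponent comes entirely from Lemma \ref{lem:eval}, so a faster way to evaluate diagrams of a given cycle rank would improve Theorem \ref{thm:tradeoff} directly. We do not know the best tradeoff whose exponents are independent of the architecture. It would also be useful to know whether our exponents can be achieved with constants polynomial in $L$, or for ReLU networks.

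\section{Related work}\label{sec:related}

\subsection{Sample-free estimation}

The problem, and the bounds (a) and (b), are due to \citet{wu}, who build on the cumulant propagation method of \citet{poi}. Their proposition on diagram expectations uses the observation that a pair of weights creates at most one new component. We use a version of the same observation to bound $a_\pi$. In another setting, \citet{sz} estimate thermal expectations of individual mean-field spin systems by truncating an orthogonal expansion in the random couplings.

\subsection{Graph expansions of wide random networks}

Expanding a polynomial network into trees and pairing off Gaussian variables is a standard technique; see \citet{dyer}, \citet{aitken} and \citet{cirone}. These works use it to average over the weights. Lemma \ref{lem:expand} is the same expansion with the average taken over the input.

\subsection{Orthogonal graph polynomials}

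The closest precedent for Lemma \ref{lem:reduce} is the work of \citet{jones}, who approximate iterative algorithms on random matrices by trees, after showing that diagrams with cycles are negligible in a basis of sums over injective labelings. Our case $s=0$ is an analogue of their tree approximation. \citet{kmw} construct related near-orthogonal bases from tensor networks. We use Wick products with unrestricted labelings, so that the diagrams retained at every order can be evaluated directly.

\subsection{Summation over sparse graphs}

Lemma \ref{lem:eval} eliminates vertices of degree at most two and branches on vertices of higher degree. These are familiar moves from cutset conditioning \citep{pearl} and from algorithms for binary constraint satisfaction \citep{scott}. Our contribution is the recursion \eqref{eq:alg}, which uses cycle rank to balance this cost against the error of Wick reduction.

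\section{Conclusion}

The advantage of sample-free estimation on wide random polynomial MLPs can be explained by one graph parameter. Each independent cycle divides the squared error bound for simplifying a diagram by $n$, while every two cycles add at most a factor of $n$ to the bound on the cost of evaluating it.

\appendix
\renewcommand{\thesection}{S}
\section{Technical supplement}\label{sec:supp}

We first deduce the theorems from the three lemmas, and then prove the statements of Section \ref{sec:prelim}.

\subsection{Error and runtime analysis}\label{sec:analysis}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
Write $\|Y\|:=\E_\bth[Y^2]^{1/2}$ and $\Delta(D):=Z(D)-\Est_s(D)$. We show by induction on $m=m(D)$ that
\begin{equation}\label{eq:error}
\|\Delta(D)_i\|\leq C_D\,n^{-s-1/2}
\end{equation}
for all $n$, $s$ and $i$, where the constants are defined recursively by
\[
C_D:=\sqrt{2^m\,m!}+\sum_{\pi\in\mathcal P(D),\ \pi\neq\emptyset}2^{|\pi|}\,C_{D/\pi}.
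\]
If $\beta(D)\leq 2s$, which includes the case $m=0$, then $\Delta(D)=0$. Otherwise $\beta(D)\geq 2s+1$, and \eqref{eq:alg} and the definition of $R(D)$ give
\[
\Delta(D)=R(D)-\sum_{\pi\in\mathcal P(D),\ \pi\neq\emptyset}a_\pi\,\Delta(D/\pi).
\]
Now \eqref{eq:error} follows from the triangle inequality, Lemma \ref{lem:reduce} and the inductive hypothesis. By Lemma \ref{lem:expand}, we conclude that $\|\mu(\bth)_i-\G_s(\bth)_i\|\leq\bigl(\sum_t|b_t|C_{D_t}\bigr)n^{-s-1/2}$.

For the runtime, consider the recursion tree obtained by always taking the second branch of \eqref{eq:alg}. It is finite, depends only on $D_1,\dots,D_T$, and contains every call made by $\G_s$, whatever $n$ and $s$ are. Each call either combines boundedly many vectors, in time $O(n)$, or evaluates a diagram of cycle rank at most $2s$, in time $O(n^{s+2})$ by Lemma \ref{lem:eval}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
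Finding $s$ takes $O(s+1)$ operations. So by Theorem \ref{thm:tradeoff}, the mean squared error is at most $C\varepsilon^2$ and the runtime is $O(n^{s+2})$. If $s=0$, then all three runtime bounds are immediate. If $s\geq 1$, then the minimality of $s$ gives $n^{2s-1}<\varepsilon^{-2}$, and we argue as follows.
\begin{enumerate}
\item[(a)] We have $n^{s+2}\leq n^2\cdot n^{2s-1}<n^2/\varepsilon^2$.
\item[(b)] If $s=1$, then $n^{s+2}=n^3=O(n/\varepsilon^2)$ by hypothesis. If $s\geq 2$, then $n^{s+2}\leq n\cdot n^{2s-1}<n/\varepsilon^2$.
\item[(c)] We have $n^{s+2}=n^{5/2}\cdot n^{(2s-1)/2}<n^{5/2}/\varepsilon$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proofs of preliminary results}\label{sec:lemmaproofs}

\begin{proof}[Proof of identity \eqref{eq:cov}]
Expand both Wick products using \eqref{eq:wick}, and apply \eqref{eq:isserlis} to the unpaired variables. Every resulting term is, up to sign, the product of covariances along a perfect pairing $\rho$ of all $2|E|$ variables. Call a pair of $\rho$ \emph{internal} if it joins two $g$'s or two $h$'s. Then $\rho$ arises once for each subset $P$ of its internal pairs, namely the pairs supplied by \eqref{eq:wick}, and it does so with sign $(-1)^{|P|}$. These signs sum to zero unless $\rho$ has no internal pairs. The perfect pairings with no internal pairs correspond to the permutations $\sigma$.
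\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:expand}]
A \emph{marked tree} is a diagram that is a tree, together with a set $U$ of non-root vertices. Define its value by \eqref{eq:value}, with the extra factor $\prod_{u\in U}X_{j(u)}$ inside the sum. Then:
\begin{itemize}
\item the all-ones vector is the value of the one-vertex tree;
\item $\W^{(1)}X$ is the value of a single edge of layer $1$ from a marked vertex to the root;
\item gluing two marked trees at their roots multiplies their values coordinatewise;
\item adding an edge of layer $\ell$ from the root to a new root multiplies the value by $\W^{(\ell)}$.
\end{itemize}
Since the $\phi_\ell$ are polynomials, $M_\bth(X)$ is therefore a finite linear combination of values of marked trees, where the trees and coefficients do not depend on $n$, $\bth$ or $X$.

By \eqref{eq:isserlis}, $\E_X\bigl[\prod_{u\in U}X_{j(u)}\bigr]$ is the number of perfect pairings of $U$ such that $j$ is constant on each pair. So the expected value of a marked tree is a sum over perfect pairings of $U$, with each term equal to $Z(D)$ for the diagram $D$ obtained by merging paired vertices. Here we use that $D$ is connected, so that $c(D)=0$.
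\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eval}]
The value \eqref{eq:value} factors over components, each of which has cycle rank at most $2s$. The factor for a component without the root is found by giving it a root and averaging the entries of its value. So we may assume that $D$ is connected.

We prove a more general statement by induction on the number of vertices, for all $s$ at once. Given any matrices $A_e\in\R^{n\times n}$ on the edges and any vectors $x_u\in\R^n$ on the vertices, we can compute
\[
\Bigl(\ \sum_{j:\,j(o)=i}\ \prod_{u\in V}(x_u)_{j(u)}\prod_{e\in E}(A_e)_{j(e^+),\,j(e^-)}\Bigr)_{i\in[n]}
\]
in time $O(n^{s+2})$. To \emph{absorb} a vector at $u$ means to multiply $x_u$ by it coordinatewise.

First remove each loop, absorbing the diagonal of its matrix at its vertex. This does not increase the cycle rank. If the root is the only vertex, then $x_o$ is the answer. Otherwise, a spanning tree has at least two leaves, so it has a leaf $u\neq o$. Let $d\geq 1$ be the degree of $u$ in $D$. Then $D-u$ is connected, and hence
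\begin{equation}\label{eq:drop}
0\leq\beta(D-u)=\beta(D)-(d-1).
\end{equation}
By transposing matrices, we may assume that the edges at $u$ all point away from it. Let them have matrices $A_1,\dots,A_d$ and heads $u_1,\dots,u_d$, which need not be distinct. We sum over $j(u)$ in one of three ways.
\begin{itemize}
\item If $d=1$, delete $u$ and absorb $A_1x_u$ at $u_1$. This takes time $O(n^2)$ and preserves the cycle rank, so the inductive hypothesis applies.
\item If $d=2$, then $s\geq 1$ by \eqref{eq:drop}. Delete $u$ and add an edge from $u_2$ to $u_1$ with matrix $A_1\diag(x_u)A_2^\top$. This takes time $O(n^3)$, which is $O(n^{s+2})$, and preserves the cycle rank, so the inductive hypothesis applies.
\item If $d\geq 3$, then $s\geq 1$ and $\beta(D-u)\leq 2(s-1)$ by \eqref{eq:drop}. For each $k\in[n]$ separately, absorb the $k$th column of $A_r$ at $u_r$ for $r=1,\dots,d$, and evaluate $D-u$ in time $O(n^{s+1})$ by induction. Add up the $n$ results with coefficients $(x_u)_k$. The total time is $O(n^{s+2})$.
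\end{itemize}
Using the least admissible $s$ shows that the constant depends only on $D$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
Merging vertices does not increase $c$. After the merges, each pair of $\pi$ consists of two edges with the same endpoints, and deleting both creates at most one new component. Hence $c(D/\pi)\leq c(D)+|\pi|$, which gives $|a_\pi|\leq 2^{|\pi|}$.

Write $v=v(D)$ and $c=c(D)$, and let $j$ and $k$ range over labelings of $D$ that send $o$ to $i$. Distinct weights are independent, so
\begin{equation}\label{eq:weights}
\E[w_e(j)\,w_f(k)]=\frac 2n\cdot\mathbf 1\bigl[\ell(e)=\ell(f),\ j(e^+)=k(f^+),\ j(e^-)=k(f^-)\bigr].
\end{equation}
We claim that
\[
R(D)_i=n^{-c}\sum_j\ \wick{\prod_{e\in E}w_e(j)}.
\]
Indeed, expand the right-hand side using \eqref{eq:wick}. By \eqref{eq:weights} with $k=j$, the term indexed by $\pi$ and $j$ vanishes unless $\pi\in\mathcal P(D)$ and $j$ agrees on the vertices merged by $\pi$. Such $j$ are exactly the labelings of $D/\pi$ with root label $i$. So $\pi$ contributes $n^{-c}(-2/n)^{|\pi|}n^{c(D/\pi)}Z(D/\pi)_i=a_\pi Z(D/\pi)_i$, as claimed.

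It now follows from \eqref{eq:cov} that
\[
\E_\bth\bigl[R(D)_i^2\bigr]=n^{-2c}\sum_\sigma\sum_{j,k}\ \prod_{e\in E}\E[w_e(j)\,w_{\sigma(e)}(k)].
\]
Each product is either $0$ or $(2/n)^m$. There are $m!$ choices of $\sigma$ and $n^v$ choices of $j$. Once these are fixed, \eqref{eq:weights} shows that a non-zero product determines $k$ at both ends of every edge. Only the isolated non-root vertices remain free, and there are at most $c$ of them. Therefore
\[
\E_\bth\bigl[R(D)_i^2\bigr]\leq n^{-2c}\cdot m!\cdot n^{v}\cdot n^{c}\cdot(2/n)^m=2^m\,m!\;n^{-\beta(D)}.\qedhere
\]
\end{proof}

This completes the proofs of Theorems \ref{thm:tradeoff} and \ref{thm:main}.

\subsection{Non-Gaussian weights and inputs}\label{sec:nongaussian}

Replacing pairs by larger blocks removes the Gaussian assumptions. The Wick products used for this are also classical; see \citet{lm}.

\begin{proposition}
Let $\xi$ and $\eta$ be real random variables with all moments finite and $\E[\xi]=0$. Suppose that the weights are independent copies of $\xi/\sqrt n$ and the input coordinates are independent copies of $\eta$. Then Theorems \ref{thm:tradeoff} and \ref{thm:main} hold for a modified procedure. This procedure and the constants also depend on finitely many moments of $\xi$ and $\eta$.
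\end{proposition}

\begin{proof}
In place of \eqref{eq:isserlis}, use the moment--cumulant formula
\[
\E\Bigl[\prod_{e\in E}g_e\Bigr]=\sum_{\rho}\prod_{B\in\rho}\kappa[g_e:e\in B],
\]
where $\rho$ runs over the partitions of $E$. The joint cumulant of $r$ weights is $\kappa_r(\xi)n^{-r/2}$ if they are all the same entry of $\bth$, and zero otherwise. The same holds for input coordinates, with value $\kappa_r(\eta)$. Thus Lemma \ref{lem:expand} follows by summing over partitions $\rho$ of $U$, merging each block, and using the coefficient $\prod_{B\in\rho}\kappa_{|B|}(\eta)$. Lemma \ref{lem:eval} is unaffected.

In \eqref{eq:wick}, let $\pi$ run over collections of disjoint blocks $B\subseteq E$ of size at least two, with each block contributing $-\kappa[g_e:e\in B]$. The weights have mean zero, so partitions with a singleton contribute nothing to their moments. The cancellation that proved \eqref{eq:cov} then expresses the expectation of two Wick products of weights as the sum of $\prod_{B\in\rho}\kappa[B]$ over partitions $\rho$ of all $2|E|$ variables in which every block contains both a $g$ and an $h$.

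Let $\mathcal P(D)$ consist of the collections $\pi$ in which each block lies in a single layer. Form $D/\pi$ by merging the heads in each block, merging its tails, and deleting its edges. Set
\[
a_\pi:=n^{c(D/\pi)-c(D)}\prod_{B\in\pi}\bigl(-\kappa_{|B|}(\xi)\,n^{-|B|/2}\bigr).
\]
Each block creates at most one component and has size at least two, so $a_\pi=O(1)$. As before, $R(D)_i=n^{-c}\sum_j\wick{\prod_ew_e(j)}$. In its second moment, each product of cumulants is $O(n^{-m})$. Given $\rho$ and $j$, a non-zero product again determines $k$ at both ends of every edge, because each $w_f(k)$ shares a block with some $w_e(j)$. Hence $\E_\bth[R(D)_i^2]=O(n^{-\beta(D)})$. Appendix \ref{sec:analysis} now applies with only the constants changed.
\end{proof}

\end{document}
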